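\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\Lit}{\mathsf{Lit}_A}
\newcommand{\nnf}{\mathsf{nnf}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Mod}{\mathsf{Mod}_{\pi}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Dual}{\Nat[X,\bar X]}
\newcommand{\sem}[1]{\lbrack\!\lbrack #1\rbrack\!\rbrack}

\title{Proof Trees for First-Order Provenance,\\ One Choice at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

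\begin{abstract}
Over a finite universe, a model-compatible interpretation assigns to each
relational first-order sentence a polynomial with dual indeterminates. The main
result of Gr\"adel and Tannen's 2017 paper on first-order provenance says that
its coefficients count the proof trees of the sentence, sorted by the tracked
literals they use. Here a proof tree may not use both a literal and its negation.

We give a simpler proof. The usual argument takes proof trees apart at the root
and reassembles them while multiplying out a product of sums. We instead resolve
one topmost disjunctive choice. The induction then has a single step, which
partitions the trees without changing any of them. We also derive the
model-defining version of the result and its consequences for satisfiability,
validity and model checking over the given universe.
\end{abstract}

\section{Introduction}

Provenance polynomials entered database theory as a record of the ways in which
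the answer to a positive query can be derived~\cite{GKT07}. Gr\"adel and
Tannen~\cite{GT17} extended them to first-order logic with negation. A fact and
its negation receive tokens $p$ and $\bar p$, subject to $p\bar p=0$, and a
sentence $\phi$ is evaluated over a finite universe to a polynomial
$\pi\sem{\phi}$. When the annotation $\pi$ is \emph{model-compatible}, this
polynomial answers three questions:
\begin{enumerate}
\item[(1)] Which combinations of tracked literals are used by proof trees for
$\phi$, and by how many?
\item[(2)] Does $\phi$ hold in some, or in every, structure compatible with $\pi$?
\item[(3)] Which proof trees remain once such a structure is fixed?
\end{enumerate}
The answer to (1), Proposition~18 of~\cite{GT17}, is the main result of that
paper. The answers to (2) and (3) are its Corollaries~21 and~24. We prove all
three from the definitions. Proof trees are described only informally
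in~\cite{GT17}. Its examples discard trees with contradictory premises, and so do
we. Sect.~\ref{subsec:char} shows that the result requires this reading.

The result is stated in~\cite{GT17} without proof. Its core is the identity
\[
\text{value}\;=\;\text{sum, over all trees, of the product of their leaves.}
\]
The closest earlier proof is due to the same authors, who establish this identity
for strategies in acyclic games by backward induction~\cite[Theorem~9]{GT20}; see
also their survey~\cite{GT24}. The identity is also the familiar expansion of an
arithmetic circuit into parse trees~\cite{JS82,FMM11}, where it is often left to
the reader. We claim no novelty for the identity, only a simpler way to prove it.

\subsection{Splitting at a Choice}

The proofs that we know follow the recursive definition of the value. Besides the
leaves, they have two cases. At a disjunctive node, the trees are put in bijection
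with the disjoint union of the sets of trees for the children. At a conjunctive
node, they are put in bijection with the Cartesian product of these sets, and a
product of sums is expanded into a sum over tuples. In both cases one checks how
the weight of a tree is made up from the weights of its parts.

The conjunctive case is the harder one, and it can be avoided. Consider a
disjunctive choice with no other choice above it. Every tree has to make this
choice, so the trees fall into classes according to the option taken. The value
splits in the same way, because it has the form $c\cdot(a_1+\dots+a_n)$. When no
choice is left, there is one tree and one product.

This argument needs neither of the two bijections, no bookkeeping of weights, and
no expansion of a product of sums. The usual proof is itself short, so the saving
is modest in absolute terms. The device of branching on one choice is old: it is
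the branching rule of analytic tableaux~\cite{Smu68} and the pattern of
deletion--contraction arguments. Resolving all additive choices is also how one
obtains Girard's slices of a proof net~\cite{Gir87}. We have not seen the identity
proved in this way, although so elementary an argument may well be folklore.

\subsection{Intermezzo: The Semirings We Need}

A \emph{commutative semiring} $(K,+,\cdot,0,1)$ consists of two commutative monoid
structures on $K$, with units $0\neq1$, such that $a(b+c)=ab+ac$ and $a\cdot0=0$.
We shall use the Boolean semiring $\Bool=(\{\bot,\top\},\vee,\wedge,\bot,\top)$,
the natural numbers $\Nat$, and the dual polynomials of Sect.~\ref{subsec:dual}.

\section{First-Order Sentences as Sum-Product Trees}

We recall the semantics of~\cite{GT17}, view it as the evaluation of a tree, and
prove the identity in an arbitrary commutative semiring $K$.

\subsection{Interpretations and Unfoldings}

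Fix a finite relational vocabulary and a finite non-empty universe $A$. All
structures below have universe $A$. The set $\Lit$ of \emph{literals} consists of
the facts $R(\mathbf a)$ and the negated facts $\neg R(\mathbf a)$ over $A$. We
identify $\neg\neg L$ with $L$, and write $\nnf$ for negation normal form.

\begin{definition}\label{def:sem}
A \textbf{$K$-interpretation} assigns a value $\pi(L)\in K$ to each $L\in\Lit$.
For sentences with parameters from $A$, put $\pi\sem{L}=\pi(L)$, give an equality
or inequality the value $1$ if it is true and $0$ if it is false, and let
\begin{align*}
\pi\sem{\psi\vee\chi}&=\pi\sem{\psi}+\pi\sem{\chi}, &
\pi\sem{\exists x\,\psi(x)}&=\textstyle\sum_{a\in A}\pi\sem{\psi(a)},\\
\pi\sem{\psi\wedge\chi}&=\pi\sem{\psi}\cdot\pi\sem{\chi}, &
\pi\sem{\forall x\,\psi(x)}&=\textstyle\prod_{a\in A}\pi\sem{\psi(a)}.
\end{align*}
The remaining negations are handled by $\pi\sem{\neg\psi}=\pi\sem{\nnf(\neg\psi)}$.
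\end{definition}

Since $\nnf$ commutes with $\vee,\wedge,\exists,\forall$, the last clause makes the
evaluations of $\phi$ and of $\nnf(\phi)$ the same computation. That computation
has the following shape.

\begin{definition}
A \textbf{sum-product tree} $G$ is a finite rooted tree in which every leaf carries
an element of $K$ and every other node is marked as a sum or a product. The value
$\val(v)$ of a leaf is its element; that of any other node is the sum, respectively
product, of the values of its children. We write $\val(G)$ for the value of the root.

A \textbf{selection} of $G$ is a subtree $T$ that contains the root, exactly one
child of each sum node in $T$, and all children of each product node in $T$. Its
\textbf{weight} $\wt(T)$ is the product of the elements at its leaves. The set of
selections is denoted by $\Sel(G)$.
\end{definition}

The \emph{unfolding} $G_\phi$ of a sentence $\phi$ has its root labelled
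$\nnf(\phi)$. A node labelled $\psi\vee\chi$ or $\psi\wedge\chi$ has two children,
labelled $\psi$ and $\chi$. A node labelled $\exists x\,\psi(x)$ or
$\forall x\,\psi(x)$ has one child labelled $\psi(a)$ for each $a\in A$. Nodes
with equal labels are kept distinct. Mark the $\vee$- and $\exists$-nodes as sums
and the $\wedge$- and $\forall$-nodes as products, and let each leaf carry its
value under $\pi$. Definition~\ref{def:sem} then reads
\[
\pi\sem{\phi}=\val(G_\phi).
\]
A selection of $G_\phi$ is a derivation by the model-checking rules
of~\cite[Sect.~3.2]{GT17}: a disjunction is inferred from one disjunct, a
conjunction from both conjuncts, an existential sentence from one instance, and a
universal sentence from all instances. Its \emph{premises} are the literals at its
leaves, counted with multiplicity.

\subsection{The Splitting Argument}

\begin{proposition}\label{prop:split}
For every sum-product tree $G$ over a commutative semiring,
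\[
\val(G)=\sum_{T\in\Sel(G)}\wt(T).
\]
\end{proposition}

\begin{proof}
Call a sum node with at least two children a \emph{fork}. We use induction on the
number of forks. If there is none, then $G$ is its own only selection, and
evaluating $G$ just multiplies its leaves.

Otherwise let $v$ be a fork closest to the root. For each child $u$ of $v$, obtain
$G_u$ from $G$ by deleting the subtrees at the other children of $v$. It has fewer
forks than $G$. As there is no fork above $v$, every selection of $G$ contains $v$,
and hence exactly one child $u$ of $v$. Those that contain $u$ are precisely the
selections of $G_u$. For the same reason $\val(G)=c\cdot\val(v)$ and
$\val(G_u)=c\cdot\val(u)$, where $c$ is the (possibly empty) product of the values
of all siblings of $v$ and all siblings of its ancestors. Therefore
\[
\val(G)=c\sum_u\val(u)=\sum_u\val(G_u)
=\sum_u\,\sum_{T\in\Sel(G_u)}\wt(T)=\sum_{T\in\Sel(G)}\wt(T).
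\]
\end{proof}

\noindent\textbf{Remark.}
The saving does not come from proving less than~\cite[Theorem~9]{GT20}, which
allows finite acyclic games with weighted moves. Unravel such a game into a tree,
with sums at the positions of the given player and products at those of the
opponent. Subdivide each move by a product node with an extra leaf that carries the
weight of the move. The value of this tree is the value of the game, and its
selections are the player's strategies, with their weights.

\subsection{A Sanity Check}

Say that a selection of $G_\phi$ is \emph{true in} a structure $\gA$ if all its
leaves are.

\begin{corollary}\label{cor:truth}
$\gA\models\phi$ if, and only if, some selection of $G_\phi$ is true in $\gA$.
\end{corollary}

\begin{proof}
Take $K=\Bool$ and give each literal its truth value in $\gA$. Then
Definition~\ref{def:sem} is the usual definition of truth, and a selection has
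weight $\top$ exactly when it is true in $\gA$. Apply
Proposition~\ref{prop:split}.
\end{proof}

\section{Proof Trees in the Provenance Semiring}

It remains to see which selections have non-zero weight when literals are annotated
with tokens. The notions in Sect.~\ref{subsec:dual} are all from~\cite{GT17}.

\subsection{Dual Polynomials}\label{subsec:dual}

Let $X$ be a set and $\bar X=\{\bar p: p\in X\}$ a disjoint copy. Their elements
are \emph{tokens}, and $p,\bar p$ are \emph{complementary}. Identify two
polynomials in $\Nat[X\cup\bar X]$ if they agree after all monomials containing
complementary tokens are deleted. Multiples of deleted monomials are also deleted,
so this is a congruence, namely the one generated by the equations $p\bar p=0$.
The quotient is the commutative semiring $\Dual$. Each of its elements is written
uniquely as a polynomial without such monomials, and addition is coefficientwise.

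\begin{definition}
An $\Dual$-interpretation $\pi$ is \textbf{provenance-tracking} if it maps facts
into $X\cup\{0,1\}$, maps negated facts into $\bar X\cup\{0,1\}$, and obeys the
annotation convention of~\cite[Sect.~3.1]{GT17}:
\begin{equation}\label{eq:conv}
\text{if $\pi(L)$ and $\pi(L')$ are complementary tokens, then $L'=\neg L$.}
\tag{$*$}
\end{equation}
Such a $\pi$ is \textbf{model-compatible} if, for each $L$, the set
$\{\pi(L),\pi(\neg L)\}$ is either $\{0,1\}$ or a pair of complementary tokens. It
is \textbf{model-defining} if, for each $L$, exactly one of $\pi(L),\pi(\neg L)$ is
$0$. In that case $\gA_\pi$ is the structure whose true literals are those with
$\pi(L)\neq0$.
\end{definition}

\subsection{An Example and the Main Result}\label{subsec:char}

Let $A=\{a,b\}$. Annotate $R(a),R(b)$ with $p,q$ and their negations with
$\bar p,\bar q$. The unfolding of
$\phi\equiv(\exists x\,R(x))\wedge(\exists y\,\neg R(y))$ has two forks. Splitting
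at the first and then at the second gives
\[
\pi\sem{\phi}=(p+q)(\bar p+\bar q)
=p(\bar p+\bar q)+q(\bar p+\bar q)
=p\bar p+p\bar q+q\bar p+q\bar q
=p\bar q+q\bar p.
\]
Two of the four selections have contradictory premises. They verify $\phi$ in no
structure, and their weight is $0$.

\begin{definition}\label{def:proof}
A \textbf{proof tree for $\phi$ from $\pi$} is a selection of $G_\phi$ in which
\begin{enumerate}
\item[\rm(a)] all equality and inequality leaves are true, and every premise $L$
has $\pi(L)\neq0$;
\item[\rm(b)] no premise is the negation of another.
\end{enumerate}
\end{definition}

Condition (b) is tacit in~\cite{GT17}, whose Proposition~18 asserts that there is
no proof tree when $\pi\sem{\phi}=0$. Without (b) this would fail for the sentence
above over $A=\{a\}$, where the only selection has weight $p\bar p=0$.

The following contains Proposition~18 of~\cite{GT17} and its model-defining
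companion, Proposition~16.

\begin{proposition}[main result]\label{prop:main}
Let $\pi$ be a provenance-tracking interpretation that is model-compatible or
model-defining, and let $\phi$ be a first-order sentence. For distinct tokens
$x_1,\dots,x_k$, the coefficient of $x_1^{m_1}\cdots x_k^{m_k}$ in $\pi\sem{\phi}$
is the number of proof trees for $\phi$ from $\pi$ that have exactly $m_i$ premises
annotated with $x_i$, for each $i$, and all other premises annotated with $1$.

In particular, the sum of the coefficients is the number of proof trees, and
$\pi\sem{\phi}\neq0$ if, and only if, a proof tree exists. For model-defining
$\pi$ this is equivalent to $\gA_\pi\models\phi$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:split}, $\pi\sem{\phi}$ is the sum of the weights of the
selections of $G_\phi$. Each weight is a product of zeros, ones and tokens. It
vanishes if it has a factor $0$ or two complementary tokens, and otherwise it is a
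non-zero monomial with coefficient~$1$.

Having no factor $0$ is condition (a). Given (a), having no complementary tokens is
condition (b). Indeed, complementary tokens annotate opposite literals
by~\eqref{eq:conv}, and under either hypothesis on $\pi$, the values $\pi(L)$ and
$\pi(\neg L)$ can both be non-zero only if they are complementary tokens. So each
proof tree contributes its monomial once, and the other selections contribute
nothing. Collecting equal monomials gives the counts.

For model-defining $\pi$, the proof trees are exactly the selections true in
$\gA_\pi$, so the last claim is Corollary~\ref{cor:truth}.
\end{proof}

\noindent\textbf{Remark.}
Replace every token by $1$ \emph{before} evaluating, and compute in $\Nat$. By
Proposition~\ref{prop:split}, the result counts the selections that satisfy (a).
For model-defining $\pi$ these are the proof trees. For model-compatible $\pi$
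there can be more: our example gives $4$, but has $2$ proof trees. Thus the first
assertion of Corollary~19 in~\cite{GT17}, on the sum of the coefficients, is
correct. Its second assertion, that this evaluation in $\Nat$ gives the same
number, fails in general.

\section{Consequences for Reverse Analysis}

The main result is now proved, and we turn to questions (2) and (3). In this
section $\pi$ is model-compatible, and $\Mod$ is the set of structures that satisfy
every literal $L$ with $\pi(L)=1$. Note that
\begin{equation}\label{eq:nonzero}
\text{if $\gA\in\Mod$ and $\gA\models L$, then $\pi(L)\neq0$,}
\tag{$**$}
\end{equation}
since $\pi(L)=0$ would give $\pi(\neg L)=1$ and so $\gA\models\neg L$. Hence a
selection that is true in some $\gA\in\Mod$ is a proof tree from $\pi$.

\begin{corollary}\label{cor:sat}
For model-compatible $\pi$, a sentence $\phi$ holds in some structure of $\Mod$ if,
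and only if, $\pi\sem{\phi}\neq0$. It holds in all of them if, and only if,
$\pi\sem{\neg\phi}=0$.
\end{corollary}

\begin{proof}
If $\gA\in\Mod$ satisfies $\phi$, Corollary~\ref{cor:truth} gives a selection true
in $\gA$. This is a proof tree, so $\pi\sem{\phi}\neq0$.

Conversely, if $\pi\sem{\phi}\neq0$, take a proof tree. Let $S$ consist of its
premises and all literals annotated with $1$. No two premises are opposite, and the
negation of a literal annotated with $1$ is annotated with $0$, so it is not in
$S$. Thus $S$ contains no opposite literals, and some structure $\gA$ satisfies
$S$. Then $\gA\in\Mod$, and $\gA\models\phi$ by Corollary~\ref{cor:truth}.

The second claim is the first one applied to $\neg\phi$.
\end{proof}

For $\gA\in\Mod$, the \emph{specialization} $\pi|_{\gA}$ agrees with $\pi$ on the
literals true in $\gA$ and is $0$ on the others. It is provenance-tracking, and
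by~\eqref{eq:nonzero} it is model-defining and defines $\gA$.

\begin{corollary}\label{cor:spec}
Let $\pi$ be model-compatible, and let $\gA\in\Mod$ satisfy $\phi$. Then
$\pi|_{\gA}\sem{\phi}$ is non-zero, and its coefficients count, by weight, the
selections of $G_\phi$ that are true in $\gA$. Each of its monomials occurs in
$\pi\sem{\phi}$ with the same coefficient.
\end{corollary}

\begin{proof}
The first two claims are Proposition~\ref{prop:main} for $\pi|_{\gA}$. Let $\mu$ be
a monomial that occurs in $\pi|_{\gA}\sem{\phi}$. A selection true in $\gA$ is a
proof tree from $\pi$ and has the same weight under both interpretations. So it
suffices to show that every proof tree from $\pi$ of weight $\mu$ is true in $\gA$.

Let $L$ be a premise of such a tree. If $\pi(L)=1$, then $\gA\models L$ because
$\gA\in\Mod$. Otherwise $\pi(L)$ is a token of $\mu$, so $\pi(L)=\pi(L')$ for some
$L'$ true in $\gA$. Then $\pi(L')$ and $\pi(\neg L)$ are complementary,
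and~\eqref{eq:conv} gives $L=L'$.
\end{proof}

\section{Conclusions}

Over a finite universe, the description of first-order provenance by proof trees
rests on one observation: the value and the set of selections both split at a
topmost fork. In $\Bool$ this gives the soundness and completeness of the
model-checking rules. In $\Dual$ it gives the main result of~\cite{GT17}, with the
equations $p\bar p=0$ removing exactly the contradictory trees. The induction uses
the finiteness of the unfolding, and we make no claim about infinite universes or
fixed-point logics.

\end{document}
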